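# ON FITTING RANDOM LOW DIMENSIONAL REGRESSIONS TO ARBITRARY STANDARDIZED DATA

Claude

*Autonomous unpublished manuscript*

We study the prediction of a bounded response whose mean is $g(\alpha+B'x)$, where $x$ has dimension $p$ and $B$ has a fixed number $k$ of columns. The matrix $B$ is normal and independent of the design, and the intercept $\alpha$ has a density. The design is standardized and is otherwise arbitrary, so the linearity condition may fail for nearly all $B$.

Under a nondegeneracy condition on the link, we show that $Cp^2$ observations and a computing time of fixed polynomial degree give any prescribed mean squared prediction error, averaged over the parameters. The constant $C$ is not explicit. It depends on the accuracy and on the law of $(g,\alpha)$, but not on the design. We verify the condition for every measurable single index link, where $Cp$ observations suffice. We also verify it for every bounded real analytic link composed with a random matrix that has a density, and for intersections of $k$ halfspaces.

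The proof splits the design into a diffuse part, on which regressions are almost linear, and boundedly many atoms, which are vectors shared by small groups of observations. The atoms spoil linearity, but a generic intercept lets us decode their contributions from group averages.

*Key words and phrases.* Projections, linearity condition, link violation, dimension reduction, multi-index model, intersection of halfspaces.

**1. Introduction and summary of main results.** Simple methods for fitting an index model with an unknown link rest on the linearity of $E(x\mid B'x)$ [Li and Duan (1989) and Li (1991)]. Hall and Li (1993) proposed to regard $B$ as chosen at random. They showed that linearity then holds approximately, under conditions on the lengths of and angles between data points. We ask whether a random choice of the parameters makes the regression problem tractable even when linearity fails.

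Let $x_1,\dots,x_n$ be fixed vectors in $R^p$. Our only assumption on them is
$$n^{-1}\sum_i x_ix_i'\le p^{-1}I.\tag{1.1}$$
Standardized covariates satisfy (1.1) after division by $\sqrt p$. Let $B$ be a $p\times k$ matrix of independent standard normal variables, so that its column space is uniformly distributed. Let $\alpha\in R^k$ and the measurable link $g:R^k\to[0,1]$ be independent of $B$. The link may be fixed or random. Given $(g,\alpha,B)$, the responses $y_i\in[0,1]$ are independent, with
$$E(y_i\mid g,\alpha,B)=g(t_i),\qquad t_i=\alpha+B'x_i.\tag{1.2}$$

Condition (1.1) does not imply approximate linearity. Take $x=(e+z)/\sqrt2$, where $e$ is a random signed coordinate vector and $z$ is an independent $N(0,I/p)$ vector. Write
$$g_\tau(t)=Eg(t+\sqrt\tau Z),$$
where the expectation is over a standard normal $Z\in R^k$. For $k=1$ and large $p$, the $j$th population least squares slope is approximately
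$$\tfrac12B_j\nabla g_1(\alpha)+2^{-3/2}\big\{g_{1/2}(\alpha+B_j/\sqrt2)-g_{1/2}(\alpha-B_j/\sqrt2)\big\}.$$
The second term is bounded in $B_j$ and is usually not zero. Thus the slope is not proportional to $B$, however large $p$ may be. Factors with many levels have the same effect.

To state our result, let $\Lambda$ be the group of periods of $g$, that is, of vectors $b$ with $g(\cdot+b)=g$ almost everywhere. Let $V$ be the orthogonal complement of the largest subspace contained in $\Lambda$. Consider two conditions:

(A) For some $t$, the gradients of the functions $t\mapsto E\{g_\tau(t+\sigma Z)^j\}$, $j\ge1$, span $V$.

(B) Every subspace $U$ with $\nabla g_\tau(\alpha+U)\subset U$ contains $V$.

Call the law of $(g,\alpha)$ *nondegenerate* if $\alpha$ has a density given $g$ and, for each fixed $\sigma,\tau>0$, both conditions hold with probability one. Neither condition involves $p$ or the design.

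THEOREM 1.1. *Fix $k$, a nondegenerate law of $(g,\alpha)$ and $\varepsilon>0$. There are a constant $C$ and a procedure with the following property. Let $n\ge Cp^2$, let the design satisfy* (1.1), *and withhold each response independently with probability $1/3$. From the design and the remaining responses, the procedure computes in at most $Cn^4$ operations predictions $\hat g_i$ such that*
$$E\,n^{-1}\sum_{i\ \mathrm{withheld}}\{\hat g_i-g(t_i)\}^2\le\varepsilon.\tag{1.3}$$
*If $k=1$, then $n\ge Cp$ is enough.*

The expectation covers all sources of randomness. We count real arithmetic operations, charging $p^3$ for an eigendecomposition and one for a sine or cosine. The procedure is not told $g$ or $\alpha$. Their law enters only through finitely many tuning constants.

THEOREM 1.2. *The law of $(g,\alpha)$ is nondegenerate in each of the following cases:*

(i) *$k=1$, $g$ is any fixed measurable link, and $\alpha$ has a density.*

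(ii) *$g(t)=h(At)$, where $h:R^k\to[0,1]$ is any real analytic function, $A$ is a $k\times k$ matrix, and $(\alpha,A)$ has a joint density.*

(iii) *$g$ is the indicator of the positive orthant of $R^k$, and $\alpha$ has a density.*

Case (i) includes discontinuous, symmetric and periodic links. Case (ii) includes sigmoid networks of any depth with $k$ first layer units. It also includes every measurable link whose argument is blurred by an arbitrarily small, fixed normal error. In case (iii) the response indicates an intersection of $k$ random halfspaces.

1.1. *Impact on data analysis.* Leeb (2013) and Steinberger and Leeb (2018) extended the theorem of Hall and Li to conditional variances and to slowly growing $k$, under moment and density conditions. Other authors restore linearity by reweighting or clustering [Cook and Nachtsheim (1994) and Li, Cook and Nachtsheim (2004)], or avoid it by nonparametric and semiparametric fitting [Xia, Tong, Li and Zhu (2002) and Ma and Zhu (2012)]. These works do not give polynomial bounds on sample size and time that are uniform over designs.

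Such bounds are known for monotone single index links [Kalai and Sastry (2009)]. For more general links, the available results restrict the design to be normal, nearly normal, spherical or log-concave. See, for example, Bruna, Pillaud-Vivien and Zweig (2023), Diakonikolas, Iakovidis, Kane and Zarifis (2025) and Diakonikolas, Kane and Ma (2026).

The closest result that we know for arbitrary designs is due to Daniely, Srebro and Vardi (2023). They learn random networks under any distribution on a sphere, without (1.1), by polynomial approximation. Their sample size and time are powers of the dimension whose exponents grow as $\varepsilon\to0$. Our exponents depend neither on $\varepsilon$, nor on $k$, nor on the link. For halfspaces chosen in the worst case, the algorithm of Alman, Patel and Servedio (2026) takes time $\exp\{\sqrt p(\log p)^{O(k)}\}$.

The random intercept matters. Without it, statistical query and low degree methods can require an arbitrarily high power of $p$, even for one index and a normal design [Damian, Pillaud-Vivien, Lee and Bruna (2024)]. Cornacchia, Mikulincer and Mossel (2025) showed that a random shift removes this obstacle for normal single index models. Case (i) gives a result of that kind for every standardized design. The order of play also matters: Daniely and Vardi (2020) give hardness results for random networks of growing width when the design may depend on the weights.

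**2. General strategy.** We shall write most design points as
$$x_i=a_{1i}+\dots+a_{Ri}+w_i.$$
Each nonzero *atom* $a_{li}$ is shared by a group of about $n/p$ observations, and the $w_i$ form the *diffuse part*. Repeated linear regression will determine $B'w_i$ modulo $\Lambda$. Group averages will determine each $B'a_{li}$ modulo $\Lambda$. These steps attach a bounded number of statistics to each observation, and a histogram regression on those statistics finishes the work.

2.1. *Smoothing and averaging.* Normal smoothing is injective on bounded functions, so $g_\tau$ has the same periods as $g$. For $\eta>0$ the function $g_\eta$ is analytic and has Lipschitz constant at most $\eta^{-1/2}$. Moreover,
$$E\,|g-g_\eta|^2(\alpha+\sqrt\rho Z)\to0\quad\text{as }\eta\to0,\tag{2.1}$$
uniformly for $\rho\ge0$ in a bounded interval. Indeed, $g_\eta\to g$ boundedly and almost everywhere, and given $g$ the densities of $\alpha+\sqrt\rho Z$ form a compact subset of $L^1$. We use (2.1) repeatedly to replace $g$ by a Lipschitz function.

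The next lemma is a version of the argument of Diaconis and Freedman (1984).

LEMMA 2.1. *Let $F$ be a bounded Lipschitz function on $(R^k)^3$. Let $a$ and $f_i,f_i^\circ$, $i\in D$, be vectors in $R^p$. Suppose that every Gram matrix of $(a,f_i,f_i^\circ)$ is entrywise within $\beta$ of $\operatorname{diag}(|a|^2,\sigma_1^2,\sigma_2^2)$. Suppose also that the inner products between $f_i,f_i^\circ$ and $f_j,f_j^\circ$ have mean absolute value at most $\beta$ over $(i,j)\in D^2$. Put $\bar F(s)=EF(s,\sigma_1Z_1,\sigma_2Z_2)$, with $Z_1,Z_2$ independent. Then*
$$E\Big||D|^{-1}\sum_{i\in D}F(B'a,B'f_i,B'f_i^\circ)-\bar F(B'a)\Big|^2\le C\sqrt\beta,$$
*where $C$ depends only on $k$ and on the bound and Lipschitz constant of $F$.*

PROOF. Expand the square. The $(i,j)$ term is the mean of a bounded Lipschitz function of five jointly normal vectors. It vanishes when their Gram matrix is $\operatorname{diag}(|a|^2,\sigma_1^2,\sigma_2^2,\sigma_1^2,\sigma_2^2)$. Couple the actual and the diagonal normal laws through matrix square roots. The square root is Hölder continuous with exponent $1/2$, so averaging over $(i,j)$ and applying Jensen's inequality gives the bound. □

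2.2. *Atoms and the diffuse part.* Our decomposition is a regularity lemma. Its proof, in Appendix A, uses an energy increment argument [see Tao (2007)] and the idea of conditioning to remove correlations [see Raghavendra and Tan (2012)].

LEMMA 2.2. *Let $0<\delta<1$ and $R=\lceil8\delta^{-3}\rceil$. For each $\theta>0$ there is a constant $C$ with the following property. From any design with* (1.1) *and $|x_i|\le1$, one can compute a set $G$ of at least $(1-\delta)n$ indices, vectors $w_i$ vanishing off $G$, and families $\mathcal P_1,\dots,\mathcal P_R$. Each family consists of disjoint sets of indices, called cells. Each cell $Q$ has at least $n/(Cp)$ elements and carries a vector $a_Q$ with $\delta\le|a_Q|\le1$.*

*Put $a_{li}=a_Q$ if $i\in G\cap Q$ and $Q\in\mathcal P_l$, and $a_{li}=0$ otherwise. The components $a_1,\dots,a_R,w$ satisfy:*

(a) *For $i\in G$, $x_i=\sum_la_{li}+w_i$ and $|w_i|\le1$. Distinct components at $i$ have inner product at most $\theta$ in absolute value.*

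(b) *The matrices $n^{-1}\sum_iw_iw_i'$ and $n^{-1}\sum_{Q\in\mathcal P_l}|Q|a_Qa_Q'$ are at most $p^{-1}I$.*

(c) *If $Q\in\mathcal P_l$ and $f$ is a component other than $a_l$, then $\sum_{i\in Q}f_if_i'\le\theta|Q|I$.*

(d) *For each $j$, at most $2\delta n/p$ indices $i$ have $|w_i'w_j|>\delta$.*

Note that $R$ does not depend on $\theta$. By (c), fixing one atom leaves all other components nearly orthogonal from one observation to the next. Lemma 2.1 therefore applies within cells.

For regression on the diffuse part we need two further bounds. Tensors carry the Euclidean norm.

LEMMA 2.3. *For any vectors or tensors $\gamma_i$ with $|\gamma_i|\le1$,*
$$p\Big|n^{-1}\sum_iw_i\otimes a_{li}\otimes\gamma_i\Big|^2\le\theta,\qquad p\Big|n^{-1}\sum_iw_i^{\otimes3}\otimes\gamma_i\Big|^2\le3\delta.$$

PROOF. For any nonnegative weights $\mu_i$, Bessel's inequality gives
$$\Big|\sum\mu_if_i\otimes\gamma_i\Big|^2\le\Big\|\sum\mu_if_if_i'\Big\|_{\rm op}\sum\mu_i|\gamma_i|^2.\tag{2.2}$$
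By (c), the average of $w_i\otimes\gamma_i$ over a cell has squared norm at most $\theta$. Apply (2.2) again, across cells, and use (b). This proves the first bound.

The second expression is at most $pn^{-2}\sum_{i,j}|w_i'w_j|^3$. By (b), $pn^{-2}\sum_{i,j}(w_i'w_j)^2\le1$, so the pairs with $|w_i'w_j|\le\delta$ contribute at most $\delta$. By (d), the other pairs contribute at most $2\delta$. □

This calculation with pairs of data points corresponds to the rotational twin calculation of Hall and Li.

**3. The summary statistics.** Until subsection 3.4 we assume $|x_i|\le1$. Divide the available responses into two groups by fair coin tosses. Let $\tilde y_i=3y_i$ for the first group and $\tilde y_i=0$ for all other indices. Given $(g,\alpha,B)$, these variables are independent and bounded, with means $g(t_i)$. All statistics are computed from them. The second group is saved for the final fit.

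We say that a statistic $F$ *tracks* $F^*$ within $\zeta$ if
$$n^{-1}\sum_iE|F_i-F_i^*|^2\le\zeta,$$
the sum being over the indices at which $F$ is defined.

3.1. *Regression on the diffuse part.* Fix positive $\tau_0,\beta,\lambda$. For $i\in G$ with $|w_i|^2\ge\tau_0$, round $|x_i-w_i|^2$ and $|w_i|^2$ up to multiples of $\beta$. Call the result $(\sigma^2,\tau)$ the *profile* of $i$. Indices with the same profile form a class. On each class, let $W$ have rows $w_i'$ and put
$$S=W(W'W+\lambda np^{-1}I)^{-1}W'.$$

Fix a list $\phi_1=1,\phi_2,\dots$ in which $\phi_j$ is the sine or cosine of a rational linear combination of the first $j-1$ of a sequence of variables. Let every such function occur in the list. Define recursively
$$\Omega_j=\tilde y\,\phi_j(X_1,\dots,X_{j-1}),\qquad X_j=S(\Omega_j-\bar\Omega_j),\tag{3.1}$$
where the bar denotes the class average. If $i$ has exactly one atom, let $T_{ji}$ be the average of $\Omega_j$ over the one-atom indices in the same class and the same cell.

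For normal designs, the use of known directions to uncover new ones appears in Abbe, Boix-Adserà and Misiakiewicz (2023) and in Diakonikolas, Iakovidis, Kane and Zarifis (2025).

To describe the limits, let $s\sim N(0,\sigma^2I)$ and $v\sim N(0,\tau I)$ be independent. Holding $(g,\alpha)$ fixed, define
$$\phi_j^*(v)=\phi_j(c_1'v,\dots,c_{j-1}'v),\qquad c_j=\tau^{-1}E\{g(\alpha+s+v)\phi_j^*(v)v\},$$
$$X_j^*(v)=c_j'v,\qquad T_j^*(s)=E\{g(\alpha+s+v)\phi_j^*(v)\mid s\}.$$
Observe that $|c_j|\le\tau_0^{-1/2}$.

LEMMA 3.1. *Fix $\tau_0,J,\zeta$. For all sufficiently small $\beta$ there are $\lambda,\delta_0,p_0$ with the following property. Let $\delta\le\delta_0$ and $p\ge p_0$, and let $\theta$ and then $p/n$ be sufficiently small, depending also on $\delta$. Then, for $j\le J$, $X_j$ tracks $X_j^*(B'w)$ and $T_j$ tracks $T_j^*(B'(x-w))$ within $\zeta$.*

The proofs of this lemma and the next are in Appendix B.

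3.2. *Averages over cells.* Here we round up to multiples of a second constant $\beta_1$. If $a_{li}\ne0$, let $H_{li}$ be the average of $\tilde y$ over the indices of $G$ that lie in the same cell of $\mathcal P_l$ and have the same rounded value of $|x-a_l|^2$.

Next fix $l\ne m$ and an integer $N$. Call a set of $N$ indices a *simplex* if the numbers $|x_i|^2$ lie in an interval of length $1/N$, and so do the numbers $x_i'x_j$, $i\ne j$. By Ramsey's theorem, every set of $N_0(N)$ indices contains a simplex. From each set $G\cap P\cap Q$, with $P\in\mathcal P_l$ and $Q\in\mathcal P_m$, remove simplices until fewer than $N_0$ indices remain. In all, at most $N_0(Cp)^2$ indices are left over. This is the only step that needs $n$ of order $p^2$.

For $i$ in a simplex, let $b_i$ and $Y_i$ be the simplex averages of $x$ and $\tilde y$. Define a profile $(\sigma_1^2,\sigma_2^2,\kappa,\sigma^2,\tau)$ by rounding
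$$|a_{li}|^2,\quad|a_{mi}|^2,\quad|x_i-a_{li}-a_{mi}|^2,\quad|b_i-a_{li}|^2,\quad|x_i-b_i|^2.$$
By Lemma 2.2(a), $(b_i-a_{li})'a_{mi}=|a_{mi}|^2+O(R\theta)$. Hence $\sigma_1,\sigma_2,\sigma\ge\delta/2$ when $\theta$ is small.

Let $M_{ji}$ and $K_i$ be the averages of $Y^j$ and of $\tilde yH_m$ over the indices that have the same profile and lie in the same cell of $\mathcal P_l$. Their limits are
$$M_j^*(t)=E\{g_\tau(t+\sigma Z)^j\},\tag{3.2}$$
$$K^*(t;\alpha)=E\{g_\kappa(t+\sigma_2Z)\,g_{\kappa+\sigma_1^2}(\alpha+\sigma_2Z)\}.\tag{3.3}$$
When $k=1$ we form no simplices and keep only the first three entries of the profile. In place of the $M_j$ we then use $H_l$, with limit $g_{\kappa+\sigma_2^2}(t)$.

LEMMA 3.2. *Fix $\delta,J,\zeta$. Take $\beta_1$, $1/N$, $\theta$ and $p^2/n$ sufficiently small, in that order; for $k=1$, read $p/n$ for $p^2/n$. Then the following hold within $\zeta$:*

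(i) *$H_l$ tracks $g_{|x-a_l|^2}(\alpha+B'a_l)$, and $Y$ tracks $g_\tau(\alpha+B'b)$.*

(ii) *$M_j$ tracks $M_j^*(\alpha+B'a_l)$ for $j\le J$, and $K$ tracks $K^*(\alpha+B'a_l;\alpha)$.*

3.3. *What the statistics determine.* We say that a sequence of functions *determines* a random vector modulo $\Lambda$ if, on a set of probability one, two points with the same sequence of values differ by a period.

LEMMA 3.3. *Fix a profile and assume nondegeneracy. For almost every $(g,\alpha)$:*

(i) *In subsection* 3.1, *the $X_j^*$ determine $v$ and the $T_j^*$ determine $s$, modulo $\Lambda$.*

(ii) *In subsection* 3.2, *if $\tau>0$ or $k=1$, the limits of the $M_j$ and $K$ determine $t=\alpha+\sigma_1Z$ modulo $\Lambda$.*

PROOF. (i) Let $U$ be the span of all the $c_j$, and let $v_U$ be the projection of $v$ on $U$. The $\phi_j^*$ span a dense subspace of the square integrable functions of $v_U$. If $e\perp U$, the equations $e'c_j=0$ therefore give
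$$E\{g(\alpha+s+v)\,e'v\mid v_U\}=0.$$
Integrate by parts in the direction $e$, and then smooth along $U$ with variance $\tau$. We find that $e'\nabla g_{\sigma^2+\tau}$ vanishes on $\alpha+U$. By (B), $U\supset V$, which proves the first assertion.

Since $g$ depends only on the projection on $V$, equality of all the $T_j^*$ at two points $s,\tilde s$ now implies $g(\alpha+s+v)=g(\alpha+\tilde s+v)$ almost surely. Thus $s-\tilde s\in\Lambda$.

(ii) Fix $g$ and work on $V$. The map $M^*=(M_j^*)$ is analytic. By (A), it is locally injective on an open set $O$ of full measure, so its fibers in $O$ are countable. For $k=1$ the same is true of $g_{\kappa+\sigma_2^2}$, unless $g$ is constant, in which case there is nothing to prove. The important point is that *these fibers do not depend on $\alpha$*.

Fix $t\in O$ and a point $\tilde t$ in its fiber with $t-\tilde t\notin\Lambda$. The function $\Delta(z)=g_\kappa(t+z)-g_\kappa(\tilde t+z)$ is not almost everywhere zero, and
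$$K^*(t;\alpha)-K^*(\tilde t;\alpha)=E\{\Delta(\sigma_2Z)\,g_{\kappa+\sigma_1^2}(\alpha+\sigma_2Z)\}.\tag{3.4}$$
This is analytic in $\alpha$. Suppose that it vanishes identically. By injectivity of smoothing, the continuous function
$$\alpha\mapsto E\{\Delta(\sigma_2Z)g_\kappa(\alpha+\sigma_2Z)\}$$
vanishes as well. Subtracting its values at $t$ and $\tilde t$ gives $E\Delta(\sigma_2Z)^2=0$, a contradiction.

Hence, for almost every $\alpha$, (3.4) is nonzero for all of the countably many points $\tilde t$. The pair $(\alpha,t)$ has a joint density, and Fubini's theorem finishes the argument. □

We need a form of this lemma that is uniform in the profile. Fix $\eta>0$ and put
$$d(t)=\sup_z|g_\eta(z+t)-g_\eta(z)|.$$
This loss is subadditive, vanishes on $\Lambda$ and is at most $\min(1,|t|/\sqrt\eta)$. Let $\mathcal F_J$ consist of the maps $R^J\to R^k$ that are bounded by $J$, have Lipschitz constant at most $J$, and depend only on their arguments clipped to $[-J,J]$.

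LEMMA 3.4. *Let $F_1,F_2,\dots$ be any of the three sequences in Lemma* 3.3, *and let $\xi$ be the corresponding vector $v$, $s$ or $t-\alpha$. Then*
$$e_J=E\inf_{\Phi\in\mathcal F_J}E\{d(\Phi(F_1,\dots,F_J)-\xi)\mid g,\alpha\}\to0,$$
*uniformly on compact sets of profiles to which Lemma* 3.3 *applies.*

PROOF. Fix a profile and a pair $(g,\alpha)$ for which Lemma 3.3 holds. Choose a Borel representative of the coset $\xi+\Lambda$. By Lusin's theorem it agrees almost surely with a Borel function of the sequence $(F_j)$. It is therefore a limit in probability of bounded Lipschitz functions of finitely many clipped terms. Dominated convergence gives $e_J\downarrow0$.

Write the normal vectors as multiples of standard ones. Then $\xi$ and each $F_j$ are continuous in the profile, and hence so is $e_J$. Dini's theorem gives uniform convergence. □

3.4. *Proof of Theorem 1.1.* By (1.1), at most $n/L^2$ points have $|x_i|>L$. Take $L\ge2$ large, predict zero at those points and remove them. Replace $x$, $\alpha$ and $g$ by $x/L$, $\alpha/L$ and $g(L\,\cdot)$. This preserves (1.1) and nondegeneracy, so we may assume $|x_i|\le1$. It is enough to obtain an absolute multiple of $\varepsilon$ in (1.3).

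Choose the constants in the following order.

1. By (2.1), take $\eta$ so that replacing $g$ by $g_\eta$ costs at most $\varepsilon$ in mean absolute error. Take $\tau_0$ with $(k\tau_0/\eta)^{1/2}\le\varepsilon$.
2. Take $J_1$ so that $e_{J_1}\le\varepsilon$ for both sequences in Lemma 3.3(i), for all profiles that can occur with $\tau\ge\tau_0$.
3. Take $\beta,\lambda,p_0$ and $\delta\le\varepsilon$ from Lemma 3.1, with tracking error small relative to $\varepsilon$, $\eta$ and $J_1$. This fixes $R$.
4. Take $J_2$ so that $e_{J_2}\le\varepsilon/R$ in Lemma 3.3(ii), for all profiles that can occur with $\sigma_1,\sigma_2,\sigma\ge\delta/2$ and $\tau\ge\tau_0$.
5. Take $\beta_1,N,\theta$ and finally $C$ so that Lemmas 3.1 and 3.2 apply, the latter with tracking error small relative to $\varepsilon/R^2$, $\eta$ and $J_2$. Require also that at most $\varepsilon n$ indices are left over from the simplices, over all pairs $(l,m)$.

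The limiting statistics are Lipschitz, with constants independent of $(g,\alpha)$ and of the rounding widths. We may therefore take $\beta$ and $\beta_1$ so small that rounding changes the losses in steps 2 and 4 by at most $\varepsilon$ and $\varepsilon/R$.

Suppose first that $p\ge p_0$. Give each index a *label* that records whether it lies in $G$, which of its atoms are nonzero, which statistics are defined at it, and all its profiles. The number of labels and the number of statistics are bounded independently of $n$ and $p$.

We claim that for each label there is a $[0,1]$-valued function $\Psi$ of the clipped statistics, depending on $(g,\alpha)$ but with a uniformly bounded Lipschitz constant, such that
$$n^{-1}\sum_iE|\Psi_i-g(t_i)|=O(\varepsilon).\tag{3.5}$$

The indices outside $G$ and the leftover indices contribute $O(\varepsilon)$ whatever we do. If $i$ has one atom and $|w_i|^2<\tau_0$, use $H_{li}$. If $i$ lies in a simplex with $\tau<\tau_0$, use $Y_i$. In both cases, after clipping to $[0,1]$, Lemma 3.2(i) and step 1 bound the contribution by $O(\varepsilon)$.

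For all other indices use $\Psi_i=g_\eta(\alpha+\hat s_i+\hat v_i)$. Below, each $\Phi$ denotes a nearly optimal map from Lemma 3.4 for the relevant profile.

- Put $\hat v_i=0$ if $|w_i|^2<\tau_0$, and $\hat v_i=\Phi(X_i)$ otherwise.
- Put $\hat s_i=0$ if $i$ has no atom, and $\hat s_i=\Phi(T_i)$ if it has one.
- If $i$ has several atoms, pair each atom $l$ with another atom $m$, and let $\hat s_i$ be the sum over $l$ of the resulting values $\Phi(K_i,M_i)$.

By subadditivity of $d$, the difference $|\Psi_i-g_\eta(t_i)|$ is at most the sum of the losses for $B'w_i$ and for the separate atoms. The diffuse part and a solitary atom each contribute $O(\varepsilon)$ on average. When there are several atoms, each of at most $R$ terms contributes $O(\varepsilon/R)$. This proves (3.5).

If $p<p_0$, use the coordinates of $x_i$ as the statistics. The function $g_\eta(\alpha+B'x)$ then serves as $\Psi$, outside an event of probability $\varepsilon$ on which $\|B\|$ is large.

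It remains to fit $\Psi$. For each label, divide the cube of clipped statistics into boxes so small that $\Psi$ varies by at most $\varepsilon$ on each. Predict by the average of the second-group responses in the box, or by zero if there are none.

Condition on $(g,\alpha,B)$ and on the first group with its responses, so that the boxes are fixed. Suppose that a box contains $q$ indices outside the first group, and let $\bar g$ be the average of $g(t_i)$ over them. The prediction has mean squared distance $O(1/q)$ from $\bar g$. Also $\bar g$ is the best constant approximation to these $q$ values. By (3.5), the left side of (1.3) is at most
$$O(\varepsilon)+O(\text{number of boxes}/n).$$
Enlarging $C$ makes the last term at most $\varepsilon$.

Appendix A extracts $O(p)$ cells, at a cost of $O(n^2+np^2+p^3)$ each. The other steps are a bounded number of ridge regressions and averages, and searches within sets of bounded size. The total cost is at most $Cn^4$. □

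**4. Discussion of the conditions.** We now prove Theorem 1.2.

4.1. *Single indices and halfspaces.* Let $k=1$. If $g$ is almost everywhere constant, then $V=\{0\}$ and the conditions are empty. Otherwise every $g_\tau$ is analytic and nonconstant. Condition (A) holds with $j=1$, and (B) holds whenever $\nabla g_\tau(\alpha)\ne0$. This proves (i).

For the orthant, let $\mathcal N$ denote the standard normal distribution function, so that $g_\tau(t)=\prod_r\mathcal N(t_r/\sqrt\tau)$. The gradient of $\log g_\tau$ has coordinates $\psi(t_r)$. The function $\psi$ is positive and strictly decreasing, and $\log\psi(t)\sim-t^2/(2\tau)$ as $t\to\infty$.

A subspace $U$ as in (B) contains the vector $e$ with $e_r=\psi(\alpha_r)$. It therefore contains $(\psi(\alpha_r+\mu e_r))_{r\le k}$ for every $\mu$. The $e_r$ are almost surely distinct, so these $k$ functions of $\mu$ decay at different rates and are linearly independent. Hence $U=R^k$.

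For (A), put $\xi=1-\mathcal N((t+\sigma Z)/\sqrt\tau)$ with $t$ and $Z$ scalar, and define
$$L_j(t)=\log E(1-\xi)^j,\qquad\mu_j(t)=E\xi^j.$$
The $j$th gradient in (A) is a positive multiple of $(\dot L_j(t_r))_{r\le k}$, where the dot denotes the derivative. It suffices to show that $\dot L_1,\dots,\dot L_k$ are linearly independent functions.

By Laplace's method, $\log\mu_j(t)\sim-q_jt^2/2$ as $t\to\infty$, where $q_j=j/(\tau+j\sigma^2)$. The sequence $q_j$ is strictly increasing and strictly subadditive. For $0\le m\le j$, expand
$$L_m=\log\Big\{1+\sum_{i\ge1}(-1)^i\binom mi\mu_i\Big\}$$
to order $j$ in the sum. The remainder is $O(\mu_1^{j+1})=o(\mu_j)$. The coefficient of $\mu_{i_1}\cdots\mu_{i_r}$ is a polynomial in $m$ of degree at most $i_1+\dots+i_r$. The $j$th difference in $m$ removes the terms for which this sum is less than $j$. Every other term, except that in $\mu_j$ itself, is $o(\mu_j)$. Thus
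$$\sum_{m=0}^j(-1)^m\binom jmL_m\sim\mu_j.$$
These combinations tend to zero at different rates. So $L_1,\dots,L_k$ are linearly independent modulo constants, and (iii) follows.

4.2. *Analytic links.* Conditions (A) and (B) can fail for a fixed link. A radial link with $k\ge2$ is an example. We show that a generic change of metric removes every such failure. For a positive definite matrix $\Gamma$, let $z(\mu)$ be the solution near $\mu=0$ of
$$z=t+\mu\Gamma\nabla h(z).\tag{4.1}$$

LEMMA 4.1. *Let $h$ be real analytic on $R^k$, with gradients spanning $R^k$. Then, for some $(t,\Gamma)$, the Taylor coefficients of $z(\mu)-t$ span $R^k$.*

PROOF. Put $\omega(\mu)=z(\mu)-t$, and let $U(t,\Gamma)$ be the span of its coefficients. Work near a point where the dimension of $U$ is greatest. There $U$ is nonzero, has constant dimension and varies smoothly. Suppose that it is a proper subspace.

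Fix a point of this neighborhood and choose coordinates in which $\Gamma=I$. Put
$$\mathcal R(\mu)=\{I-\mu\nabla^2h(z(\mu))\}^{-1}=I+O(\mu).$$
Differentiating (4.1) in a direction $(\dot t,\dot\Gamma)$ gives
$$\dot\omega=(\mathcal R-I)\dot t+\mathcal R\dot\Gamma\omega.\tag{4.2}$$
Let $\mathcal W$ be the finite dimensional space of functions $b'\omega(\mu)$, $b\in R^k$. Take $e\perp U$ and extend it smoothly so that it stays orthogonal to $U$. Since $e'\omega=0$,
$$e'\dot\omega=-\dot e'\omega\in\mathcal W.\tag{4.3}$$

Choose $a\in U$ so that $a'\omega$ has the highest order of vanishing at zero among the nonzero members of $\mathcal W$. If $r(\mu)$ is analytic and $r\,a'\omega\in\mathcal W$, then $r$ is constant. Otherwise $\{r-r(0)\}a'\omega$ would be a nonzero member of higher order.

Take $\dot t=0$ and $\dot\Gamma=aa'$. By (4.2) and (4.3), $e'\mathcal Ra$ is constant, and so equals $e'a=0$. Next take $\dot\Gamma=ab'+ba'$, with $b$ arbitrary. Now $e'\dot\omega=(e'\mathcal Rb)(a'\omega)$, so $e'\mathcal Rb$ is constant too. Hence $e'\mathcal R=e'$.

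Finally take $\dot\Gamma=0$ and any $\dot t$. Equation (4.2) gives $e'\dot\omega=0$, so $\dot e\perp U$ by (4.3). Thus $U(t,\Gamma)$ is locally constant in $t$. Since $\Gamma\nabla h(t)\in U$, the gradients of $h$ lie in a fixed proper subspace on an open set. By analyticity they do so everywhere, a contradiction. □

PROOF OF THEOREM 1.2(ii). We may factor out the directions along which $h$ is constant, and so assume that its gradients span the space. This replaces $A$ by a rectangular matrix of full row rank. The pair consisting of $A\alpha$ and $\Gamma=AA'$ still has a density, and $V$ is the range of $A'$.

Fix $\sigma$ and $\tau$, and let $f_\Gamma$ be the convolution of $h$ with $N(0,\tau\Gamma)$. Then $g_\tau(t)=f_\Gamma(At)$. Let $(t_0,\Gamma_0)$ be given by Lemma 4.1.

For (A), consider the gradients in $t$ of
$$E\{f_\Gamma(t+\sigma\Gamma^{1/2}Z)^j\},\qquad j\ge1.$$
They are analytic in $(t,\Gamma)$, since $h$ is bounded and the normal kernels extend holomorphically with locally bounded integrals. It is therefore enough to find one point at which they span.

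Take $t=t_0$ and $\Gamma=\lambda\Gamma_0$. Their span contains the gradient of $E\exp(\mu f_\Gamma/\lambda)$. This is a positive multiple of $\Gamma_0^{-1}(\bar z-t_0)$, where $\bar z$ is the mean of the density proportional to
$$\exp\Big[\lambda^{-1}\Big\{\mu f_\Gamma(z)-\frac{(z-t_0)'\Gamma_0^{-1}(z-t_0)}{2\sigma^2}\Big\}\Big].$$
As $\lambda\to0$, $f_\Gamma\to h$ boundedly and locally uniformly. For small $\mu$, the limit of the expression in braces has the unique maximizer $z(\mu\sigma^2)$ of (4.1). Hence $\bar z\to z(\mu\sigma^2)$. Finitely many of the vectors $z(\mu\sigma^2)-t_0$ span the space, so the gradients span for small $\lambda$.

For (B), let $U$ satisfy $\nabla g_\tau(\alpha+U)\subset U$. The small solution of $\omega=\mu\nabla g_\tau(\alpha+\omega)$ lies in $U\cap V$, since it can be found there by contraction. The curve $A(\alpha+\omega)$ solves (4.1) with $t=A\alpha$ and with $f_\Gamma$ in place of $h$. Its Taylor coefficients of positive order are analytic in $(t,\Gamma)$. At $(t_0,\lambda\Gamma_0)$, the $j$th coefficient divided by $\lambda^j$ converges as $\lambda\to0$ to the corresponding coefficient for $h$. So they span at one point, and therefore almost everywhere. As $A$ is injective on $V$, it follows that $U\supset V$ almost surely. □

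**5. Extension.** The fixed design result gives a distribution-free result for random samples.

COROLLARY 5.1. *Fix $k$, a nondegenerate law of $(g,\alpha)$ and $\varepsilon>0$. There are a constant $C$ and a randomized predictor, computable in $Cn^4$ operations, with the following property. Let $x_0,\dots,x_n$ be i.i.d. and independent of $(g,\alpha,B)$, with $Exx'\le p^{-1}I$, and let $y_1,\dots,y_n$ follow* (1.2). *If $n\ge Cp^2$, then*
$$E\{\hat g(x_0)-g(\alpha+B'x_0)\}^2\le\varepsilon.$$

PROOF. Pool the $n+1$ points and drop those with $|x_i|>L$, where $L\ge2$. The matrix $(n+1)^{-1}\sum x_ix_i'1(|x_i|\le L)$ has mean squared Hilbert–Schmidt distance at most $L^4/n$ from its expectation. So, except with probability $L^4p^2/n+2/L^2$, this matrix is at most $2I/p$ and at least half of the points remain. The remaining points, divided by $L$, then satisfy (1.1).

Treat the response at $x_0$ as withheld, and withhold every other response with probability $1/3$. Present the points in random order to the procedure of Theorem 1.1, with $g$ and $\alpha$ rescaled as in subsection 3.4. Predict zero if $x_0$ was dropped or the conditions above fail. By exchangeability, the error at $x_0$ is at most three times the bound in (1.3), plus the probability of these exceptions. Take $L$ and then $C$ large. □

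We close with the limits of these results. They concern prediction and do not assert that $B$ can be estimated. Our proof gives no useful bound on $C$, and we do not propose the procedure for practical use. For $k=1$ the order $p$ cannot be improved, as a design made of coordinate vectors shows. For $k\ge2$ we do not know whether $p^2$ can be reduced to $p$. Nor do we know whether Theorem 1.2(ii) holds for every measurable $h$.

## APPENDIX A

**Proof of Lemma 2.2.** We use constants $\lambda_1,\dots,\lambda_R\in(0,1)$ with $\lambda_{l-1}\le\lambda_l/4$, to be chosen at the end. Start with $G=\{1,\dots,n\}$ and $w=x$. To *discard* an index means to remove it from $G$ and set all its components to zero. Cells keep their original members.

*Extracting cells.* At stage $l$, all indices of $G$ start as unassigned. Suppose that, for a unit vector $e$ of the form $\pm w_j/|w_j|$, more than $\delta n/p$ unassigned indices have $e'w_i>\delta$. Let $Q$ be the set of these indices. The mean of $w$ on $Q$ has length greater than $\delta$.

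If the covariance matrix of $w$ on $Q$ has an eigenvalue greater than $\lambda_l$, split $Q$ by the sign of the corresponding centered coordinate. That coordinate is bounded by 2, so its mean absolute value is at least $\lambda_l/2$. Each part therefore contains a fraction at least $\lambda_l/8$ of $Q$, and the variance between the parts is at least $\lambda_l^2/4$. Keep the part with the longer mean. The squared length of the mean rises by at least $\lambda_l^2/4$.

After at most $4/\lambda_l^2$ splits we reach a set $Q$ with covariance at most $\lambda_lI$ and
$$|Q|\ge\nu_ln/p,\qquad\nu_l=\delta(\lambda_l/8)^{4/\lambda_l^2}.$$
Make it a cell of $\mathcal P_l$, let $a_Q$ be its mean, and mark its indices as assigned. Repeat until no such $e$ remains.

If at most $\delta n/2$ indices have been assigned, discard them, leave this and all later families empty, and stop. Property (d) then holds. Otherwise subtract $a_Q$ from $w$ on each new cell. The analysis of variance identity shows that (b) is preserved. We then discard two sets of indices.

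*First discard.* Discard $i\in Q$ if $|a_Q'w_i^{\rm new}|>\delta^2/4$. By Chebyshev's inequality this removes at most $16\lambda_l\delta^{-4}n$ indices. The surviving members of $Q$ satisfy
$$|w_i^{\rm new}|^2\le|w_i^{\rm old}|^2-\delta^2/2,\qquad a_Q'w_i^{\rm old}\ge\delta^2/2.\tag{A.1}$$
Thus $|w_i|\le1$ throughout, and no index is assigned more than $1+2/\delta^2$ times. It follows that the process stops by stage $R$.

*Second discard.* For every earlier cell $P$ and new cell $Q$, discard $P\cap Q$ if
$$|P\cap Q|>\lambda_l\,p\,|P||Q|/n.\tag{A.2}$$
We maintain, after stage $l$ and for every cell $P$ formed so far,
$$\sum_{i\in P}w_iw_i'\le4\lambda_l|P|I.\tag{A.3}$$
For a given $P$, at most $1/(\lambda_l\nu_l)$ cells $Q$ satisfy (A.2). By (A.1), and (A.3) at the previous stage, each such intersection has at most $16\lambda_{l-1}\delta^{-4}|P|$ survivors. The second discard therefore removes at most
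$$16R\,\lambda_{l-1}\,n/(\delta^4\lambda_l\nu_l)$$
indices.

For the surviving intersections, the reverse of (A.2) together with (b) gives
$$\sum_{i\in P}a_{li}a_{li}'\le\lambda_lp|P|\,n^{-1}\sum_{Q\in\mathcal P_l}|Q|a_Qa_Q'\le\lambda_l|P|I.$$
In the same way, $\sum_{i\in Q}a_{mi}a_{mi}'\le\lambda_l|Q|I$ for $m<l$. On an earlier cell, the new residual now satisfies (A.3) with the constant $8\lambda_{l-1}+2\lambda_l\le4\lambda_l$. On a new cell, (A.3) holds by construction.

*Conclusion.* When the process stops, (c) holds with $4\lambda_R$ in place of $\theta$. In particular, $\sum_i(a_{li}'f_i)^2\le4\lambda_Rn$ for each component $f\ne a_l$. Discarding at most $4R^2\lambda_R\theta^{-2}n$ further indices gives (a). Discards do not harm (b), (c) or (d).

Choose $\lambda_R\le\theta/4$ sufficiently small, and then $\lambda_{R-1},\dots,\lambda_1$ in turn. All discards other than the one at the stopping stage then total at most $\delta n/2$. □

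## APPENDIX B

**Proofs for subsections 3.1 and 3.2.**

PROOF OF LEMMA 3.2. Each statistic is an average over the sets of a partition that depends only on the design. Such averaging does not increase mean squared error. By (2.1), we may thus replace $g$ by a smoothed version with a fixed Lipschitz constant, both in the averages and in their limits.

On a simplex, the vectors $f_i=x_i-b_i$ satisfy $b_i'f_i=O(1/N)$ and $f_i'f_j=O(1/N)$ for $i\ne j$. Their squared lengths agree up to $O(1/N)$. The independent noise $\tilde y_i-g(t_i)$ contributes $O(1/N)$. Lemma 2.1 with $a=b_i$ gives the assertion for $Y$.

The other averages are over sets $D\subset Q\in\mathcal P_l$ cut out by profiles. The sets with $|D|<c|Q|$ contain a fraction of the indices that is at most $c$ times the number of profiles. For small $c$ we may ignore them, since the statistics are bounded.

Consider the remaining sets. By Lemma 2.2(c), each of $a_m$, $x-a_l$ and $x-a_l-a_m$ has second moment matrix at most $R^2\theta c^{-1}I$ on $D$. So does $b-a_l$, which is obtained by averaging $x-a_l$ over disjoint subsets of $Q\cap G$. The inner products between different indices are therefore small on average. By Lemma 2.2(a) and the rounding, the Gram matrices needed below are nearly diagonal, with the entries given by the profile. The independent noise is negligible because $|D|\ge cn/(Cp)$.

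Now apply Lemma 2.1 with $a=a_Q$. For $H_l$, take $f=x-a_l$. For $M_j$, first replace $Y$ by its limit, and take $f=b-a_l$ with $F(s,v)=g_\tau(\alpha+s+v)^j$. For $K$, first replace $H_m$ by its limit, noting that $|x-a_m|^2$ is close to $\kappa+\sigma_1^2$. Then take $f=a_m$, $f^\circ=x-a_l-a_m$ and
$$F(s,v,v^\circ)=g(\alpha+s+v+v^\circ)\,g_{\kappa+\sigma_1^2}(\alpha+v).$$
The resulting means are (3.2) and (3.3). □

PROOF OF LEMMA 3.1. Write $\|f\|^2=n^{-1}\sum_{i\in D}f_i^2$ for a class $D$. The singular value decomposition of $W$ gives
$$\|Sf\|\le\|f\|,\qquad\|Sf\|^2\le\frac p\lambda\,|n^{-1}W'f|^2,\qquad\|(I-S)Wb\|^2\le\frac\lambda p\,|b|^2.\tag{B.1}$$
Put $s_i=B'(x_i-w_i)$ and $v_i=B'w_i$. We proceed by induction on $j$, making four replacements in (3.1).

First, replace the earlier $X$'s by their limits. This costs a constant, depending only on $J$, times the earlier errors.

Second, replace $\tilde y_i$ by $g(t_i)$. The differences are conditionally independent and centered, and $S$ is a contraction of rank at most $p$. The cost in mean square is $O(p/n)$ per class.

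Third, replace $g$ by a smoothed version, using (2.1).

Fourth, replace the resulting bounded Lipschitz function of $(s_i,v_i)$ by a polynomial. To obtain one, convolve the function with a kernel whose Fourier transform has compact support, and truncate the Taylor series of the result. The mean squared error can be made as small as we wish, simultaneously for all centered normal laws with covariance in a bounded set. The degree and the coefficients have bounds that do not depend on $(g,\alpha)$ or on the profile.

Centering and $S$ are contractions that act separately on each class. The total cost of the third and fourth replacements therefore does not grow with the number of classes. We fix these approximations before choosing $\beta$.

Condition on $(g,\alpha)$, and expand the polynomial at each $i$ in Wick products of the coordinates of $(s_i,v_i)$. The coefficients are polynomials in the covariance, which is within $O(\beta+R\theta)$ of the one given by the profile. Up to an arbitrarily small error, the constant term is the same throughout the class and the term linear in $v_i$ is $c_j'v_i$. Centering removes the constant. By the last bound in (B.1), $S$ reproduces $c_j'v_i$ with mean squared error at most $\lambda/\tau_0$ per class.

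Every other term has the form
$$f_i=\gamma_i:\!(B_{r_1}'e_{1i})\cdots(B_{r_q}'e_{qi})\!:\,.$$
Here the colons denote the Wick product, the $B_r$ are columns of $B$, the $\gamma_i$ are bounded, and each $e_{hi}$ is $w_i$ or $x_i-w_i$. The covariance formula for Wick products [Janson (1997), Chapter 3] shows that such a product extends linearly to tensors of order $q$, with mean square at most $q!$ times the squared norm of the tensor. Hence
$$E|n^{-1}W'f|^2\le q!\,\Big|n^{-1}\sum_{i\in D}\gamma_i\,w_i\otimes e_{1i}\otimes\dots\otimes e_{qi}\Big|^2.$$
Either some $e_{hi}$ equals $x_i-w_i=\sum_la_{li}$, or at least two of them equal $w_i$. By Lemma 2.3 and (B.1),
$$E\|Sf\|^2=O\{(R^2\theta+\delta)/\lambda\}.$$

We must also bound the class average $\bar f$ of each nonconstant term, including the linear one. The second moment matrices of $w$ and of $x-w$ are at most $4I/p$. The same Wick bound and (2.2) give $E|n^{-1}\sum_Df_i|^2=O(1/p)$. Thus $E\|\bar f\|^2$ is both $O\{n/(p|D|)\}$ and $O(|D|/n)$, and so is $O(p^{-1/2})$.

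There are $O(\beta^{-2})$ classes. After $\beta$, choose $\lambda$, then $\delta_0$ and $p_0$, and then, given $\delta$, choose $\theta$ and $p/n$. All the errors can be made as small as required. This proves the assertion for $X_j$.

For $T_j$, replace the $X$'s by their limits and argue as for $H_l$ in Lemma 3.2, with $f=w$ and $F(s,v)=g(\alpha+s+v)\phi_j^*(v)$. □

## REFERENCES

ABBE, E., BOIX-ADSERÀ, E. and MISIAKIEWICZ, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *Proc. Conference on Learning Theory.*

ALMAN, J., PATEL, S. and SERVEDIO, R. A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

BRUNA, J., PILLAUD-VIVIEN, L. and ZWEIG, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

COOK, R. D. and NACHTSHEIM, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *J. Amer. Statist. Assoc.* **89** 592–599.

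CORNACCHIA, E., MIKULINCER, D. and MOSSEL, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. In *Proc. Conference on Learning Theory.*

DAMIAN, A., PILLAUD-VIVIEN, L., LEE, J. D. and BRUNA, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *Proc. Conference on Learning Theory.*

DANIELY, A., SREBRO, N. and VARDI, G. (2023). Most neural networks are almost learnable. arXiv:2305.16508.

DANIELY, A. and VARDI, G. (2020). Hardness of learning neural networks with natural weights. arXiv:2006.03177.

DIACONIS, P. and FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

DIAKONIKOLAS, I., IAKOVIDIS, G., KANE, D. M. and ZARIFIS, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

DIAKONIKOLAS, I., KANE, D. M. and MA, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

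HALL, P. and LI, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KALAI, A. T. and SASTRY, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proc. Conference on Learning Theory.*

LEEB, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41** 464–483.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

LI, K. C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

LI, L., COOK, R. D. and NACHTSHEIM, C. J. (2004). Cluster-based estimation for sufficient dimension reduction. *Comput. Statist. Data Anal.* **47** 175–193.

MA, Y. and ZHU, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107** 168–179.

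RAGHAVENDRA, P. and TAN, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM–SIAM Symposium on Discrete Algorithms.*

STEINBERGER, L. and LEEB, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24** 565–591.

TAO, T. (2007). Structure and randomness in combinatorics. arXiv:0707.4269.

XIA, Y., TONG, H., LI, W. K. and ZHU, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64** 363–410.
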